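# Exact Rates of Conjugate Gradient Algorithms Reinitialized Every r Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen proved that conjugate gradient algorithms on $R^n$, with exact line searches and reinitialization every $r\ge n$ steps, converge with rate at least two per cycle. We find the exact rate of a cycle for functions whose Hessian is Lipschitz and is positive definite at the minimum $\alpha$. By this we mean the best exponent $q$ such that $|x_r-\alpha|\le C|x_0-\alpha|^q$ for all $x_0$ near $\alpha$.

For the Fletcher–Reeves algorithm the rate is $1+\lfloor r/n\rfloor$ in every dimension $n\ge2$. For the Polak–Ribière and Daniel algorithms with $n\ge3$ it is two, however large $r$ is. In the plane these two algorithms have the rates $F_{r+1}$ (a Fibonacci number) and $2^{r-1}$. Each rate is attained by cubic polynomials.

The Fletcher–Reeves rate is obtained from a rational function which the algorithm conserves on quadratics, and whose size bounds the error left after $n$ steps.

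## I. Introduction

The local rate of conjugate gradient algorithms on nonquadratic functions was studied by Cohen [1], [2], and later by McCormick and Ritter [8], Stoer [13] and others. The basic result is that the first $n$ steps after a reinitialization square the error. Cohen states it for every period $r\ge n$, with the same exponent for the Fletcher–Reeves, Polak–Ribière and Daniel algorithms. The estimate gives no credit for the remaining $r-n$ steps. We ask what those steps accomplish, and whether the answer depends on the algorithm.

The earlier work known to us does not decide this. Crowder and Wolfe [3] and Powell [10] showed that a wrong first direction usually gives only linear convergence on a quadratic. Ritter's $n$-step superquadratic estimate [12] is a statement along one sequence and does not concern the dependence on $r$. Recent work gives global linear bounds [4], or returns to $n$-step quadratic convergence for new variants [7].

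We shall see that the algorithms differ sharply. Suppose the initial error is $\varepsilon$. At step $n$ the gradient typically drops by a factor of order $\varepsilon$. The Fletcher–Reeves coefficient is then of order $\varepsilon^2$, and the old direction is almost discarded. The other two coefficients are of order $\varepsilon$, so the old direction contributes as much as the new gradient. For $n\ge3$ this spoils all later steps of the cycle. Powell [11] observed that Polak–Ribière restarts itself after a very poor step. After a very good step, it is Fletcher–Reeves that does so.

This description is not a proof, since the drop may be spread over several steps in any proportions. The main work is an estimate which covers all such cases: every $n$ consecutive Fletcher–Reeves steps multiply the error by $O(\varepsilon)$, uniformly in time. It is proved in Chapter III. Chapter IV shows that the exponents are exact. For $n\ge4$ it also finds the worst constant factor per step that the other two algorithms gain after step $n$.

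Several ideas are borrowed. Comparison with a quadratic model is the method of [2] and [13]. Our conserved function has the form used by Moser [9] for rank two perturbations, and the solution used in Lemma (13) is the analogue of the Weyl solution of a Jacobi operator [14]. Greenbaum's analysis of perturbed recurrences [5] is related in spirit.

## II.1 Notation

Let $\mathcal F$ be the class of functions $f$, defined near a point $\alpha\in R^n$, such that $D^2f$ is Lipschitz, $\nabla f(\alpha)=0$, and $A=D^2f(\alpha)$ is positive definite. We take $\alpha=0$ and $n\ge2$. We work in a ball on which $D^2f$ is uniformly positive definite, with $x_0$ close to its center.

With $g_k=\nabla f(x_k)$, a cycle is

$$p_0=g_0,\qquad x_{k+1}=x_k-t_kp_k,\qquad p_{k+1}=g_{k+1}+\gamma_kp_k, \tag{1}$$

where $t_k$ minimizes $f$ on the part of the line in the ball. The three algorithms are

$$\text{FR: }\gamma_k=\frac{|g_{k+1}|^2}{|g_k|^2},\qquad \text{PR: }\gamma_k=\frac{g_{k+1}\cdot(g_{k+1}-g_k)}{|g_k|^2},\qquad \text{D: }\gamma_k=-\frac{g_{k+1}\cdot D^2f(x_{k+1})p_k}{p_k\cdot D^2f(x_{k+1})p_k}.$$

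If some $g_k$ vanishes, all later vectors are taken to be zero. We also use the following notation.

(i) $\lambda_1\le\dots\le\lambda_n$ are the eigenvalues of $A$, and $[v]_i$ are the coordinates of $v$ in an orthonormal eigenbasis.

(ii) $H_k$ is the mean of $D^2f$ over the segment from $x_k$ to $x_{k+1}$. We put $G_k=D^2f(x_{k+1})$ for D, and $G_k=H_k$ otherwise.

(iii) $C$ denotes constants independent of $x_0$. We write $a\asymp b$ if $a\le Cb$ and $b\le Ca$.

Exact minimization gives

$$g_{k+1}\cdot p_k=0,\quad g_k\cdot p_k=|g_k|^2,\quad g_{k+1}=g_k-t_kH_kp_k,\quad t_k=\frac{|g_k|^2}{p_k\cdot H_kp_k}. \tag{2}$$

Since $f(x_k)$ decreases, we have, with constants independent of $k$ and $l$,

$$|g_k|\asymp|x_k|,\qquad |g_l|\le B|g_k|\ \ (l\ge k),\qquad \|H_k-A\|+\|G_k-A\|\le C|g_k|. \tag{3}$$

For both PR and D, (2) gives

$$\gamma_k=-\frac{g_{k+1}\cdot G_kp_k}{p_k\cdot G_kp_k},\qquad p_{k+1}\cdot G_kp_k=0. \tag{4}$$

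Since $g_{k+2}=g_{k+1}+H_{k+1}(x_{k+2}-x_{k+1})$, these two algorithms therefore satisfy

$$g_{k+2}\cdot p_k=(x_{k+2}-x_{k+1})\cdot(H_{k+1}-G_k)p_k. \tag{5}$$

The *quadratic run* from a pair $(g,p)$ with $g\cdot p=|g|^2$ is the sequence of pairs given by the same recursion with $H_k=G_k=A$. It is *standard* if $p=g$. A standard run is the algorithm of Hestenes and Stiefel [6]. Its gradients are orthogonal, its directions are $A$-conjugate and span the successive Krylov spaces, and $g_n=0$.

## II.2 Rate of a Cycle

**(6) Definition:** A cycle of $r$ steps has *rate* $q$ if $q$ is the largest number such that, for every $f\in\mathcal F$, there is a $C$ with $|x_r|\le C|x_0|^q$ for all sufficiently small $x_0$.

**(7) Remark:** This is the order of the iteration function $x_0\mapsto x_r$. It implies Ostrowski's inequality (condition (5) of [1]) with exponent $q$ for the points of reinitialization. Our lower bounds concern one cycle as $x_0\to0$. We do not claim that they are attained in every cycle of one infinite sequence.

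**(8) Theorem:** For $r\ge n$ the rate of a cycle is as follows, where $F_1=F_2=1$ and $F_{k+2}=F_{k+1}+F_k$.

| | FR | PR | D |
|---|---|---|---|
| $n=2$ | $1+\lfloor r/2\rfloor$ | $F_{r+1}$ | $2^{r-1}$ |
| $n\ge3$ | $1+\lfloor r/n\rfloor$ | $2$ | $2$ |

The proof occupies Chapters III and IV. It uses the following form of the classical comparison, which is proved in Appendix A.

**(9) Lemma:** Fix $f$, $S$ and $N$. Suppose $|p_k|\le S|g_k|$, and let $\hat g_0,\hat g_1,\dots$ be the gradients of the quadratic run from $(g_k,p_k)$. Then
$$|g_{k+j}-\hat g_j|\le C|g_k|^2\qquad(j\le N),$$
with $C$ independent of $k$. Moreover, $\hat g_j$ is a Lipschitz function of the initial pair, homogeneous of degree one, on the cone $\{g\cdot p=|g|^2,\ |p|\le S|g|\}$.

Taking $k=0$ and $j=n$ gives $|g_n|\le C|g_0|^2$. With (3), this is Cohen's theorem that the rate is at least two.

## III.1 A Conserved Function

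This chapter concerns FR. Put $s_k=p_k/|g_k|^2$ and $s_{-1}=0$. Then $g_k\cdot s_k=1$, $g_{k+1}\cdot s_k=0$, and

$$g_{k+1}=g_k-\frac{H_ks_k}{s_k\cdot H_ks_k},\qquad s_{k+1}=s_k+\frac{g_{k+1}}{|g_{k+1}|^2}. \tag{10}$$

For complex $z$ let $Q(u,v)=u^T(A-z)^{-1}v$. For real vectors $g,s$ define

$$M(g,s)=\begin{pmatrix}a&b\\ b&c\end{pmatrix},\qquad a=Q(g,g),\quad b=Q(g,s)+\frac1{2z},\quad c=Q(s,s)+\frac{|s|^2}{z}.$$

Define the rational function $E(g,s)$ of $z$ by $1+E=-4z^2\det M$. Thus

$$E(g,s)=4zQ(g,s)-4z|s|^2Q(g,g)-4z^2\big[Q(g,g)Q(s,s)-Q(g,s)^2\big]. \tag{11}$$

Note that $E=0$ if $g=0$ or $s=0$. We write $\|E\|$ for the maximum of $|E|$ on the circle $|z|=2\lambda_n$.

**(12) Lemma:**

(a) If $g\cdot s=1$ and $\tau=1/(s\cdot As)$, then $M(g-\tau As,s)=UM(g,s)U^T$, where $U=\begin{pmatrix}1&-\tau z\\0&1\end{pmatrix}$.

(b) If $g\cdot s=0$, $g\ne0$ and $\eta=1/|g|^2$, then $M(g,s+\eta g)=LM(g,s)L^T$, where $L=\begin{pmatrix}1&0\\ \eta&1\end{pmatrix}$.

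In both cases $E$ is unchanged.

*Proof:* We use $Q(Au,v)=u\cdot v+zQ(u,v)$. In (a), $c$ is unchanged, $b$ becomes $b-\tau zc$, and $a$ becomes
$$a-2\tau\big(1+zQ(g,s)\big)+\tau^2(s\cdot As+z^2c)=a-2\tau zb+\tau^2z^2c.$$
In (b), $a$ is unchanged and $b$ becomes $b+\eta a$. Since $|s+\eta g|^2=|s|^2+\eta$, the entry $c$ becomes $c+2\eta b+\eta^2a$. Finally, $\det U=\det L=1$. ∎

So $E$ is constant on a quadratic run, and it is zero on any run that terminates. The next lemma is a quantitative converse.

**(13) Lemma:** There is a constant $C$, depending only on $A$, such that every quadratic FR run with $g_0\ne0$ satisfies
$$|g_n|\le C\,\|E(g_0,s_0)\|\,|g_0|.$$

*Proof:* Multiplying $g_0$ by a scalar and dividing $s_0$ by it does not change $E$. We may therefore assume $|g_0|=1$, and also $g_n\ne0$. The quantity $g_k\cdot A^{-1}g_k$ decreases, and $|p_k|\ge|g_k|$. Hence
$$|g_n|^2\le\lambda_n/\lambda_1,\qquad \gamma_k\le\lambda_n/\lambda_1,\qquad 0<t_k\le1/\lambda_1 .$$
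By the first inequality we may assume $\|E\|\le\frac12$.

At infinity, $Q(u,v)=-u\cdot v/z-u\cdot Av/z^2-\cdots$. Since $g_0\cdot s_0=1$, (11) gives $E(\infty)=0$. By the maximum principle, $\omega=\sqrt{1+E}$ is holomorphic for $|z|\ge2\lambda_n$, with $\omega(\infty)=1$ and
$$|\omega-1-E/2|\le\|E\|^2.$$

For each pair $(g_k,s_k)$ or $(g_{k+1},s_k)$ of the run, form the matrix
$$N=\begin{pmatrix}a&b-\omega/2z\\ b+\omega/2z&c\end{pmatrix}.$$
Its determinant is zero, because $E$ is the same for all these pairs. A skew $2\times2$ matrix is unchanged by a congruence of determinant one, so $N$ also obeys the rules of Lemma (12). Let $U_k$ and $L_k$ be the matrices of the two halves of step $k$, and define
$$\binom{u_0}{v_0}=\binom{a_0}{b_0+\omega/2z},\qquad \binom{u_{k+1}}{v_{k+1}}=L_kU_k\binom{u_k}{v_k}.$$
The initial vector is a column of $N(g_0,s_0)$. By induction, $(u_k,v_k)^T$ lies in the range of $N(g_k,s_k)$, and $(u_{k+1},v_k)^T=U_k(u_k,v_k)^T$ lies in the range of $N(g_{k+1},s_k)$.

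For large $z$ these ranges are lines. Up to factors $1+O(1/z)$ in each entry, the second column of $N(g_k,s_k)$ and the first column of $N(g_{k+1},s_k)$ are
$$\binom{-1/z}{-s_k\cdot As_k/z^2}\qquad\text{and}\qquad\binom{-|g_{k+1}|^2/z}{1/z}.$$
Therefore $v_k\sim(s_k\cdot As_k)u_k/z$ and $u_{k+1}\sim-|g_{k+1}|^2v_k$. Since $u_0\sim-1/z$ and $|g_k|^2s_k\cdot As_k=1/t_k$,

$$u_n=\frac{(-1)^{n+1}|g_n|^2}{t_0\cdots t_{n-1}}\,z^{-n-1}+O(z^{-n-2}). \tag{14}$$

We now compute $u_n$ in a second way. Each $L_kU_k$ is lower triangular at $z=0$, so the first row of their product is $(P,zR)$ for some polynomials $P$ and $R$. Thus
$$u_n=Pa_0+R\,(zb_0+\omega/2).$$
The identity
$$\begin{pmatrix}1&0\\0&|g_{k+1}|^2\end{pmatrix}L_kU_k\begin{pmatrix}1&0\\0&|g_k|^{-2}\end{pmatrix}=\begin{pmatrix}1&-t_kz\\1&\gamma_k-t_kz\end{pmatrix}$$
shows that $R$ is bounded on the circle by a constant depending only on $A$.

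Let $\chi(z)=\det(z-A)$. Then $\chi a_0$ and $z\chi b_0$ are polynomials. So is $\chi E$, because the bracket in (11) equals
$$\sum_{i<j}\frac{([g]_i[s]_j-[g]_j[s]_i)^2}{(\lambda_i-z)(\lambda_j-z)}.$$
Consequently $\chi u_n$ is a polynomial plus $\frac12\chi R\,(\omega-1-E/2)$, and its integral around the circle is $O(\|E\|^2)$. By (14), the modulus of the same integral is
$$\frac{2\pi|g_n|^2}{t_0\cdots t_{n-1}}\ge2\pi\lambda_1^n|g_n|^2 .$$
The lemma follows. ∎

## III.2 Rate of the Fletcher–Reeves Algorithm

**(15) Theorem:** Let $f\in\mathcal F$. There is a constant $C$ such that, for all sufficiently small $x_0$, the FR iterates without reinitialization satisfy
$$|x_{k+n}|\le C|x_0|\,|x_k|\qquad\text{for all }k\ge0 .$$
In particular, $|x_r|=O(|x_0|^{1+\lfloor r/n\rfloor})$ for each $r$.

*Proof:* All constants below are independent of $k$, and only indices with $g_k\neq0$ need be considered. Put $\sigma_k=|g_k||s_k|=|p_k|/|g_k|$. From (10) we get the familiar identity
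$$\sigma_k^2=\sum_{j\le k}|g_k|^2/|g_j|^2 .$$

Let $E_k=E(g_k,s_{k-1})$. Then $E_0=0$, and $E_k=E(g_k,s_k)$ by Lemma (12b). By Lemma (12a) we also have $E_k=E(\tilde g,s_k)$, where $\tilde g=g_k-As_k/(s_k\cdot As_k)$. From (3) and (10),
$$|g_{k+1}-\tilde g|\le C|g_k|/|s_k|,\qquad |g_{k+1}|+|\tilde g|\le C|g_k| .$$
One term of (11) is bilinear in $(g,s)$, and the others are quadratic in each variable. Comparing $E(g_{k+1},s_k)$ with $E(\tilde g,s_k)$ therefore gives

$$\|E_{k+1}-E_k\|\le C\sigma_k|g_k|. \tag{16}$$

Suppose, as an induction hypothesis, that $|g_{j+n}|\le\frac12|g_j|$ for all $j<k$. By (3),
$$|g_l|\le B\,2^{-\lfloor(l-j)/n\rfloor}|g_j|\qquad(j\le l\le k).$$
Hence $\sigma_l^2\le2nB^2$ for $l\le k$, and $\sum_{j\le k}|g_j|\le2nB|g_0|$. Summing (16) gives $\|E_k\|\le C|g_0|$.

Apply Lemmas (9) and (13) to the quadratic run from $(g_k,p_k)$. They give
$$|g_{k+n}|\le C\|E_k\|\,|g_k|+C|g_k|^2\le C_1|g_0|\,|g_k| .$$
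If $C_1|g_0|\le\frac12$, the induction continues. The theorem follows from (3). ∎

## IV.1 The First n Steps on a Cubic

For the lower bounds we take
$$f(x)=\tfrac12x\cdot Ax+\tfrac16T(x,x,x),\qquad x_0=\varepsilon v,\qquad\varepsilon\downarrow0 .$$
Here $A$ has distinct eigenvalues and $T$ is a symmetric trilinear form. The vector $v$ is *full*, meaning that no $[v]_i$ is zero. A statement holds for *generic* $T$ if it holds outside a proper algebraic subset, which may depend on $A$, $v$ and the algorithm.

Bars will denote the standard run from $\bar g_0=Av$, with $\bar x_j=A^{-1}\bar g_j$. Because $\bar g_0$ is full, this run takes exactly $n$ steps. Orthogonality and conjugacy give
$$\bar s_{n-1}\cdot\bar g_0=1,\qquad \bar s_{n-1}\cdot A^j\bar g_0=0\quad(1\le j<n).$$
By Lagrange interpolation,

$$[\bar s_{n-1}]_i=\frac{\ell_i}{[\bar g_0]_i},\qquad \ell_i=\prod_{j\ne i}\frac{\lambda_j}{\lambda_j-\lambda_i}\ne0. \tag{17}$$

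Thus $\bar p_{n-1}$ is full, and by choice of $v$ it can be made parallel to any full vector.

Dividing all vectors by $\varepsilon$ replaces $x_0$ by $v$ and $T$ by $\varepsilon T$. By the implicit function theorem, the first $n$ steps of this rescaled problem depend smoothly on $\varepsilon T$. Hence, in the original scale,

$$g_n=\varepsilon^2w+O(\varepsilon^3), \tag{18}$$

where $w$ is linear in $T$ and $w\cdot\bar p_{n-1}=0$.

**(19) Lemma:** For each of the three algorithms, $T\mapsto w$ maps onto the hyperplane orthogonal to $\bar p_{n-1}$.

*Proof:* We use the rescaled problem. Since $\bar x_j-\bar x_{j+1}=\bar t_j\bar p_j$ and $\bar x_n=0$, the points $\bar x_0,\dots,\bar x_{n-1}$ form a basis. Given $u\in R^n$, prescribe
$$T(\bar x_j,\bar x_j,\bar x_i)=2u\cdot\bar x_i\qquad(0\le i,j<n).$$
This is consistent with symmetry and leaves free the entries with three distinct indices. Within $O(\varepsilon)$ of each $\bar x_j$, $j<n$, the gradient is now $Ax+\varepsilon u+O(\varepsilon^2)$.

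For FR and PR, the vectors $x_j,p_j$ with $j<n$ therefore agree to first order with those for the quadratic $\frac12x\cdot Ax+\varepsilon u\cdot x$. The last search line for that quadratic passes through $-\varepsilon A^{-1}u$. So for some scalar $\theta$,
$$x_n=\varepsilon(-A^{-1}u+\theta\bar p_{n-1})+O(\varepsilon^2),\qquad w=-u+\theta A\bar p_{n-1}.$$
Thus $w\cdot\bar p_j=-u\cdot\bar p_j$ for $j\le n-2$, and these $n-1$ numbers are arbitrary.

For D, the equation $p_j\cdot G_{j-1}p_{j-1}=0$ has the additional first order term $\varepsilon T(\bar x_j,\bar p_j,\bar p_{j-1})$. For $1\le j\le n-2$ we remove it by choosing the free entry $T(\bar x_{j-1},\bar x_j,\bar x_{j+1})$. For $j=n-1$ it changes $p_{n-1}$ by a multiple of $\bar p_{n-2}$, and so changes $w$ by a combination of $A\bar p_{n-2}$ and $A\bar p_{n-1}$. Hence $w\cdot\bar p_j=-u\cdot\bar p_j$ still holds for $j\le n-3$, while (5) gives
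$$w\cdot\bar p_{n-2}=\tfrac12T(\bar x_{n-1},\bar x_{n-1},\bar p_{n-2})=u\cdot\bar p_{n-2}.$$
These numbers are again arbitrary. ∎

## IV.2 Exactness of the Fletcher–Reeves Rate

The hyperplane in Lemma (19) has a full normal, so it is not a coordinate hyperplane. Therefore $w$ is full for generic $T$. The next theorem shows that every later block of $n$ steps repeats, to leading order, the reduction which the first block made in each coordinate.

**(20) Theorem:** Suppose $w$ is full, and let $\Lambda$ be diagonal in the eigenbasis with entries $[w]_i/[Av]_i$. For FR and each fixed $j$ and $r$,
$$g_{jn}=\varepsilon^{j+1}\big(\Lambda^jAv+o(1)\big),\qquad |x_r|\asymp\varepsilon^{1+\lfloor r/n\rfloor}.$$

*Proof:* Put $h_j=\Lambda^jAv$, which is full. We show by induction that
$$\varepsilon^{-j-1}g_{jn}\to h_j,\qquad \varepsilon^{j+1}s_{jn-1}\to0 .$$
This is clear for $j=0$. Assume it for $j$, and write $m=(j+1)n$.

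By (10), $\varepsilon^{j+1}s_{jn}\to h_j/|h_j|^2$. The next $n$ steps, rescaled, therefore converge to the standard run from $h_j$. This gives $|g_k|\asymp\varepsilon^{j+1}$ for $jn\le k<m$. By (17) it also gives
$$\varepsilon^{j+1}[s_{m-1}]_i\to\ell_i/[h_j]_i,$$
so that $\varepsilon^{j+2}s_{m-1}\to0$.

The vector $y=\varepsilon^{-j-2}g_m$ is bounded by Theorem (15). Hence (11) gives, on the circle $|z|=2\lambda_n$,
$$E_m=4\varepsilon z\sum_i\frac{[y]_i}{[h_j]_i}\,\frac{\ell_i}{\lambda_i-z}+o(\varepsilon).$$
By (18), the same formula holds for $E_n$ with $w,h_0$ in place of $y,h_j$. Now $|g_k|=O(\varepsilon^2)$ for $k\ge n$ and $\sigma_k$ is bounded, so (16) gives $\|E_m-E_n\|=O(\varepsilon^2)$. The functions $1/(\lambda_i-z)$ are linearly independent. Therefore $[y]_i/[h_j]_i\to[w]_i/[h_0]_i$, that is, $y\to h_{j+1}$. ∎

Theorems (15) and (20) prove the FR column of Theorem (8).

## IV.3 The Polak–Ribière and Daniel Algorithms for n ≥ 3

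By (4), these two algorithms have the same quadratic runs. For nonzero orthogonal vectors $w$ and $d$, consider the run from

$$g_0=w,\qquad p_0=w-\frac{w\cdot Ad}{d\cdot Ad}\,d. \tag{21}$$

Put $p_{-1}=d$. For $k\ge0$, the gradient $g_{k+1}=g_k-t_kAp_k$ is orthogonal to both $p_k$ and $p_{k-1}$. It is therefore orthogonal to $g_k$, which lies in their span. So this run is also a quadratic FR run, and it conserves $E$.

**(22) Theorem:** Let $n\ge3$. For PR or D and generic $T$, we have $|x_r|\asymp\varepsilon^2$ for every fixed $r\ge n$.

*Proof:* For generic $T$ we have $w\ne0$. By (4) and (18), $\varepsilon^{-2}(g_n,p_n)$ tends to the pair (21) with $d=\bar p_{n-1}$. By Lemma (9), $\varepsilon^{-2}g_r$ tends to a gradient of the run from that pair. It is enough to show that this run never terminates, and for this it is enough that $E\not\equiv0$.

By Lemma (12b), the conserved function is $E(w,\beta d)$, where
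$$\beta=-\frac{w\cdot Ad}{|w|^2\,d\cdot Ad}.$$
The value of $E/4z$ at $z=0$ is
$$\beta\,w\cdot A^{-1}d-\beta^2|d|^2\,w\cdot A^{-1}w .$$
Since $d$ is full and $n\ge3$, the vectors $A^{-1}d$, $d$ and $Ad$ are independent. We can therefore choose $w$, remaining bounded, with $w\cdot d=0$, $w\cdot A^{-1}d=1$, and $w\cdot Ad$ nonzero and arbitrarily small. The displayed value is then nonzero. It is thus a nonzero rational function of $w$ on the hyperplane $w\cdot d=0$, and Lemma (19) completes the proof. ∎

With Cohen's bound, this proves the second row of Theorem (8). The extra steps can still improve the error constant. For $n\ge4$ we can say by how much in the worst case.

**(23) Theorem:** Let $n\ge4$, $r\ge n$ and $\kappa>1$, and put
$$K=\frac{(\kappa+1)^2}{4\kappa},\qquad \rho=\sqrt{\frac{K-1}{K+1}}=\frac{\kappa-1}{\sqrt{\kappa^2+6\kappa+1}} .$$
For PR or D, let $c_r$ be the supremum of $\limsup_{x_0\to0}|g_r|/|g_n|$ over all $f\in\mathcal F$ with $\lambda_n/\lambda_1\le\kappa$, where $0/0=0$. Then
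$$\rho^{\,r-n}\le c_r\le\sqrt K\,\rho^{\,r-n-1}.$$

*Proof:* Put $m=r-n$. Take a sequence of starting points with $g_n\ne0$ which realizes the upper limit; if there is none, the upper limit is zero. Pass to a subsequence on which the directions of $g_n$ and $p_{n-1}$ converge. By (4) and Lemma (9), the limit is $|g_m|/|g_0|$ for some run (21). We may assume $g_m\ne0$.

Consecutive gradients of this run are orthogonal. So (10) and the Kantorovich inequality give
$$\big(|g_k|^2+|g_{k+1}|^2\big)|s_k|^2=\frac{|As_k|^2|s_k|^2}{(s_k\cdot As_k)^2}\le K .$$
Thus $\sigma_m^2\le K$, and $\sigma_k^2+\sigma_{k+1}^2\le K+1$ for $k<m$. Also $|s_{k-1}|^2/|s_k|^2=1-\sigma_k^{-2}$ for $1\le k\le m$. The function $\log(1-1/t)$ is increasing and concave for $t>1$, so two consecutive ratios have product at most $(1-2/(K+1))^2=\rho^4$. Hence
$$|g_m|=\sigma_m/|s_m|\le\sqrt K\rho^{m-1}/|s_0|\le\sqrt K\rho^{m-1}|g_0| .$$

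For the lower bound, identify $R^4$ with $\mathbb C^2$ and let $A=\operatorname{diag}(1,\kappa)$. Put $\gamma=\rho^2$ and $t=2(1+\gamma)/(1+\kappa)$. For $\lambda=1,\kappa$, let $\zeta_\lambda$ be a root of
$$\zeta^2-(1+\gamma-t\lambda)\zeta+\gamma=0 .$$
The discriminant is $2\gamma(\gamma-1)<0$. So $|\zeta_\lambda|=\rho$, and
$$\operatorname{Re}\zeta_1=-\operatorname{Re}\zeta_\kappa=\frac{(1+\gamma)(\kappa-1)}{2(\kappa+1)}=\gamma\,\frac{\kappa+1}{\kappa-1}.$$
For all integers $k$ set $g_k=(\zeta_1^k,\zeta_\kappa^k)$ and $p_k=(tA)^{-1}(g_k-g_{k+1})$. The quadratic equation gives $p_{k+1}=g_{k+1}+\gamma p_k$. The values of the real parts give $g_{k+1}\cdot g_k=g_{k+1}\cdot p_k=0$. So this is a run (21), with $w=g_0$ and $d=p_{-1}$, and $|g_m|=\rho^m|g_0|$.

Add zero coordinates if $n>4$. Perturb the data so that $A$ has distinct eigenvalues in $[1,\kappa]$, $d$ is full, and $w\cdot d=0$. This changes $|g_m|/|g_0|$ arbitrarily little. By (17) and Lemma (19), the perturbed run is the limit of $\varepsilon^{-2}g_n,\varepsilon^{-2}g_{n+1},\dots$ for some $v$ and $T$. Therefore $c_r\ge\rho^m$. ∎

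## IV.4 The Polak–Ribière and Daniel Algorithms in the Plane

In the plane, conjugacy alone determines the next search line. The upper bounds below are elementary and may well be known. We include them to complete the table.

**(24) Theorem:** Let $n=2$ and $f\in\mathcal F$. For small $x_0$,
$$|x_{k+2}|\le C|x_k||x_{k+1}|\ \ \text{for PR},\qquad |x_{k+2}|\le C|x_{k+1}|^2\ \ \text{for D}.$$
For the cubics of Section IV.1 with generic $T$, the two sides have the same order as $\varepsilon\to0$, for each fixed $k$.

*Proof:* By (4), the angle between the lines of $p_k$ and $p_{k+1}$ is bounded away from zero. Since $g_{k+2}\cdot p_{k+1}=0$, (5) gives

$$|x_{k+2}|\asymp\big|(x_{k+2}-x_{k+1})\cdot(H_{k+1}-G_k)e_k\big|,\qquad e_k=p_k/|p_k|. \tag{25}$$

The norm of $H_{k+1}-G_k$ is $O(|x_k|)$ for PR and $O(|x_{k+1}|)$ for D. This proves the upper bounds. In particular $x_{k+2}=o(|x_{k+1}|)$.

For a cubic, the right side of (25) is therefore
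$$\tfrac12|T(x_k,x_{k+1},e_k)|+o(|x_k||x_{k+1}|)\quad\text{for PR},$$
$$\tfrac12|T(x_{k+1},x_{k+1},e_k)|+o(|x_{k+1}|^2)\quad\text{for D}.$$
Let $b=Av$, and choose $a\ne0$ with $a\cdot Ab=0$. By (4), the line of $p_k$ tends to that of $b$ for even $k$ and to that of $a$ for odd $k$. For $k\ge1$ the line of $x_k$ has the same limit, because $x_k-x_{k+1}=t_kp_k$ and $x_{k+1}=o(|x_k|)$. The lower bounds now follow by induction on $k$, provided that $T(v,a,b)$, $T(a,a,b)$ and $T(a,b,b)$ are nonzero. This holds for generic $T$. ∎

We always have $|x_1|\le C|x_0|$, and for full $v$ we have $|x_1|\asymp|x_0|$. The exponents are therefore $1,1,2,3,5,\dots$ for PR and $1,1,2,4,8,\dots$ for D. This completes the proof of Theorem (8).

## Appendix A. Proof of Lemma (9)

One step of any of the algorithms is a map $\Gamma(g,p;H,G)=(g',g'+\gamma p)$, where
$$g'=g-\frac{|g|^2Hp}{p\cdot Hp},\qquad \gamma=\frac{|g'|^2}{|g|^2}\quad\text{or}\quad\gamma=-\frac{g'\cdot Gp}{p\cdot Gp}.$$
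We put $\Gamma(0,0;H,G)=(0,0)$. The matrices $H$ and $G$ range over a compact set of positive definite matrices.

Let $\mathcal K_S$ be the cone in the lemma. On it $|g|\le|p|\le S|g|$. We have $g'\cdot p=0$, $|g'|\le C|g|$ and $|\gamma p|\le CS|g'|$. So $\Gamma$ maps $\mathcal K_S$ into some $\mathcal K_{S'}$, and for $N$ steps both sequences remain in one cone $\mathcal K$.

The map $\Gamma$ is smooth near the compact set of unit vectors of $\mathcal K$, and hence is Lipschitz on that set. It is also homogeneous of degree one in $y=(g,p)$. It follows that, for $y,\hat y\in\mathcal K$,
$$|\Gamma(y;H,G)-\Gamma(\hat y;A,A)|\le C|y-\hat y|+C|y|\big(\|H-A\|+\|G-A\|\big).$$
By (3), the last term is $O(|g_k|^2)$ at each of the steps $k,\dots,k+N-1$. Iterating the inequality proves the first assertion. Taking $H=G=A$ proves the second. ∎
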